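\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\def\hat{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A Short Proof of the Finite-Sample Guarantee for\\ Fitted Policy Gradient via Exact Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double Fitted Policy Gradient (FPG) algorithm of Ni, Zhang, Ji, Zhang and Wang estimates a policy gradient from episodes logged under an unknown policy. Their main theorem bounds its error by a variance term of order $K^{-1/2}$ and an explicit term of order $K^{-1}$, where $K$ is the number of episodes. In this paper, we give a short proof of that theorem, with the same assumptions and constants. We show that the gradient error is exactly a sum of differences of policy evaluation errors, so that no derivative has to be estimated. We then bound the evaluation error with one telescoping identity, applied first to the features and then to the rewards. The only external tool is the matrix Freedman inequality. The proof also saves a factor of the horizon in both the required sample size and the $K^{-1}$ term.
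\end{abstract}

\section{Introduction}
Off-policy policy gradient (PG) estimation asks for the gradient of the value of a target policy $\pi_\theta$, given only $K$ episodes of length $H$ collected under another policy. Ni et al.\ \cite{ni} introduced the FPG estimator for this task. Their main result \cite[Theorem 6.2]{ni} is a finite-sample bound for Bellman-complete linear features, whose leading term carries the exact asymptotic variance. Its proof uses thirteen lemmas. It expands the estimator into products of empirical transition matrices, differentiates the products, and propagates concentration bounds for each factor and each derivative through them.

In this work, we prove the same theorem from two observations. The first removes the gradient. The true value, the fitted value and the first-order error are each affine in the decision rule of any single time step. Their directional derivatives therefore \emph{equal} sums of finite differences over $H$ neighboring policies, and these policies inherit Bellman completeness. It is enough to study policy evaluation.

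The second observation removes the matrix products. The evaluation error is a weighted sum of Bellman residuals, which is a martingale when the data are read one time step at a time. What remains is to show that the empirical weights are close to their population values. But the error in the weights is essentially an evaluation error itself, for the problem whose reward is the feature vector. The same martingale bound thus controls the weights, by induction on time.

As a result we need no concentration bound for the empirical transition matrices or their derivatives, and no perturbation bound for matrix products or inverses. The proof consists of four elementary lemmas, one induction and Freedman's inequality. It also gives the sharper estimates in Table \ref{tab}.

\section{Problem Definitions}
\paragraph{Markov Decision Process}
We use the model of \cite{ni}. It has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $p_h$, rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and initial distribution $\xi$. A policy is a sequence $\pi=(\pi_1,\ldots,\pi_H)$ of conditional densities $\pi_h(a|s)$, and $\E^\pi$ refers to running $\pi$ from $s_1\sim\xi$. Let
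\[
Q_h^\pi(s,a)=\E^\pi\Big[\sum_{n=h}^Hr_n(s_n,a_n)\,\Big|\,s_h=s,a_h=a\Big],\qquad
V_h^\pi(s)=\int\pi_h(a|s)Q_h^\pi(s,a)\,\mathrm da,
\]
with $V^\pi_{H+1}=0$, and let $v^\pi=\E^\pi[V_1^\pi(s_1)]$. For $h<H$, put $(\mathcal P_{\pi,h}f)(s,a)=\E^\pi[f(s_{h+1},a_{h+1})\,|\,s_h=s,a_h=a]$.

\paragraph{Off-Policy Policy Gradient Estimation}
The data are $K$ i.i.d.\ episodes $(s_h^{(k)},a_h^{(k)},r_h^{(k)})_{h\in[H]}$ of an unknown behavior policy, where $r_h^{(k)}=r_h(s_h^{(k)},a_h^{(k)})$. We write $\E$ for expectation over the data. The target policy is $\pi_\theta$, with $\theta\in\Theta\subseteq\R^m$, and we wish to estimate the gradient of $v_\theta=v^{\pi_\theta}$. As in \cite{ni}, the densities $\pi_{\theta,h}$ are differentiable in $\theta$, and derivatives may be taken under the integral sign.

\paragraph{Notations}
An index $\theta$ abbreviates $\pi_\theta$. We write $\nabla_\theta^j=\partial/\partial\theta_j$, and $\partial_t=\sum_jt_j\nabla_\theta^j$ for $t\in\R^m$. The norm $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. Throughout, $\delta\in(0,1)$.

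\begin{table}[htb]
\centering
\begin{tabular}{lcc}
\toprule
Analysis & Episodes required & Second-order term\\
\midrule
Ni et al.\ \cite{ni} & $\kappa_1\bar\kappa^2C_1dH^2$ & $\kappa_1\bar\kappa C_1dH^4$\\
This paper, same range of the ridge parameter $\lambda$ & $\kappa_1\bar\kappa C_1dH$ & $\kappa_1\bar\kappa C_1dH^3$\\
This paper, $\lambda=0$ & $C_1dH$ & $\sqrt{\kappa_0C_1d}\,H^3$\\
\bottomrule
\end{tabular}
\caption{\textbf{Guarantees for FPG.} The leading term is the same in all rows. Absolute constants and logarithms are omitted, and the last column is in units of $G\sqrt m\|t\|/K$. The parameters are defined in Section \ref{sec:main}.}
\label{tab}
\end{table}

\section{Related Work}
The closest work is \cite{ni}, and we know of no other proof of its finite-sample theorem. That proof extends the analysis of linear fitted Q-evaluation (FQE) by Duan, Jia and Wang \cite{duan}. From these two papers we keep the use of Jensen's inequality under the target policy (Lemma \ref{lem:shift}) and the split of the error into a linear term, a higher-order term and a ridge bias. In particular, Lemma \ref{lem:id} is the undifferentiated form of \cite[Lemma B.1]{ni}. Both lemmas are proved here from scratch.

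In off-policy evaluation, it is known that FQE is a reweighting of the observed rewards \cite{duan,wqw}. Conditioning on all episodes up to a given time step is used in the tabular case by Xie, Ma and Wang \cite{xie} and by Yin and Wang \cite{yin}. Closest to our evaluation step, Li and Jiang \cite{li} construct weights by recursive moment matching. They bound the error through the matching losses and the norms of the weights, and compare a population version of their bound with \cite{duan}. We claim no novelty for the weights or their martingale structure. Other refinements include the horizon analysis of Wang, Qi and Wong \cite{wqw} and the coverage analysis of Amortila et al.\ \cite{amortila}. These works concern values rather than gradients.

Writing the derivative of a probability kernel as a multiple of a difference of two probability kernels is the idea of weak, or measure-valued, differentiation \cite{pflug}. It comes with a product rule \cite{heidergott} and has been used to design PG algorithms \cite{bhatt}. Our contribution is to apply it to the \emph{error} of FPG, and to combine it with an induction in which the features serve as rewards.

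\section{Assumptions}
Let $\phi:\mathcal S\times\mathcal A\to\R^d$ be a feature map and $\F=\{\phi^\top w:w\in\R^d\}$. The following are the standing hypotheses of \cite[Section 4]{ni}.
\begin{assumption}[Bellman Completeness]\label{ass:complete}
The class $\F$ contains the constant function $\mathbf 1$ and every $r_h$. Moreover, $\mathcal P_{\theta,h}\F\subseteq\F$ for all $\theta\in\Theta$ and $h<H$.
\end{assumption}

\section{Algorithm}
Write $\phi_{h,k}=\phi(s_h^{(k)},a_h^{(k)})$, $\nu_h^\pi=\E^\pi[\phi(s_h,a_h)]$ and $\phi_{\pi,h}(s)=\int\pi_h(a|s)\phi(s,a)\,\mathrm da$, with $\phi_{\pi,H+1}=0$. For a ridge parameter $\lambda\ge0$, let
\begin{gather*}
\hat\Sigma_h=\frac1K\Big(\lambda I_d+\sum_{k=1}^K\phi_{h,k}\phi_{h,k}^\top\Big),\\
\hat w_{r,h}=\hat\Sigma_h^{-1}\frac1K\sum_{k=1}^K\phi_{h,k}r_h^{(k)},\qquad
\hat M_{\pi,h}=\hat\Sigma_h^{-1}\frac1K\sum_{k=1}^K\phi_{h,k}\,\phi_{\pi,h+1}(s_{h+1}^{(k)})^\top.
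\end{gather*}
If $\hat\Sigma_h$ is singular we use the pseudoinverse; this does not happen on the event used in the proof. FQE computes $\hat w_h^\pi=\hat w_{r,h}+\hat M_{\pi,h}\hat w_{h+1}^\pi$ from $\hat w_{H+1}^\pi=0$ and returns
\begin{equation}\label{eq:fqe}
\hat v^\pi=(\nu_1^\pi)^\top\hat w_1^\pi=\sum_{h=1}^H(\hat\nu_h^\pi)^\top\hat w_{r,h},\qquad\text{where}\quad
\hat\nu_1^\pi=\nu_1^\pi,\quad\hat\nu_{h+1}^\pi=\hat M_{\pi,h}^\top\hat\nu_h^\pi.
\end{equation}
FPG \cite[Algorithm 2]{ni} also computes $\hat W_h^j=(\nabla_\theta^j\hat M_{\theta,h})\hat w_{h+1}^\theta+\hat M_{\theta,h}\hat W_{h+1}^j$ from $\hat W_{H+1}^j=0$. The $j$th coordinate of its output is $(\nu_1^\theta)^\top\hat W_1^j+(\nabla_\theta^j\nu_1^\theta)^\top\hat w_1^\theta$. By the product rule $\hat W_h^j=\nabla_\theta^j\hat w_h^\theta$, and so
\begin{equation}\label{eq:fpg}
\hat{\nabla_\theta v_\theta}=\nabla_\theta\,\hat v^{\pi_\theta}.
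\end{equation}

\section{Main Results}\label{sec:main}
Let $\Sigma_h=\E[\phi_{h,1}\phi_{h,1}^\top]$ and $\Sigma_{\theta,h}=\E^{\pi_\theta}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. The remaining hypothesis of \cite{ni} is the following.
\begin{assumption}[Boundedness Conditions]\label{ass:bounded}
Every $\Sigma_h$ is invertible. For some $C_1,G>0$ and all $s,a,h,j$, we have $\phi(s,a)^\top\Sigma_h^{-1}\phi(s,a)\le C_1d$ and $|\nabla_\theta^j\log\pi_{\theta,h}(a|s)|\le G$.
\end{assumption}
Averaging the first inequality over the data shows that $C_1\ge1$.

\subsection{Finite-Sample Variance-Aware Error Bound}
Define the Bellman residuals, the first-order error terms and the asymptotic covariance by
\begin{gather*}
\varepsilon_{h,k}^\pi=Q_h^\pi(s_h^{(k)},a_h^{(k)})-r_h^{(k)}-V_{h+1}^\pi(s_{h+1}^{(k)}),\\
Z_{h,k}^\pi=\varepsilon_{h,k}^\pi\,\phi_{h,k}^\top\Sigma_h^{-1}\nu_h^\pi,\qquad
\Lambda_\theta=\sum_{h=1}^H\mathrm{Cov}\big[\nabla_\theta Z_{h,1}^\theta\big].
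\end{gather*}
With $D_h=\Sigma_h^{-1/2}\Sigma_{\theta,h}\Sigma_h^{-1/2}$, the distribution shift is measured by
\begin{gather*}
\kappa_1=\max_{h\in[H]}\frac{\sigma_{\max}(D_h)}{\sigma_{\min}(D_{h+1})\wedge1},\qquad
\kappa_2=\max_{2\le h\le H+1}\Big\|\Sigma_h^{-1/2}\,\E\big[\phi_{\theta,h}(s_h^{(1)})\phi_{\theta,h}(s_h^{(1)})^\top\big]\Sigma_h^{-1/2}\Big\|^{1/2},\\
\kappa_3=\frac1G\max_{j\in[m],\,2\le h\le H+1}\Big\|\Sigma_h^{-1/2}\,\E\big[\nabla_\theta^j\phi_{\theta,h}(s_h^{(1)})\,\nabla_\theta^j\phi_{\theta,h}(s_h^{(1)})^\top\big]\Sigma_h^{-1/2}\Big\|^{1/2}.
\end{gather*}
These definitions from \cite{ni} mention a step $H+1$, at which no action is taken. We read the corresponding denominator in $\kappa_1$ as $1$, and the corresponding terms in $\kappa_2,\kappa_3$ as $0$. Any other reading can only increase the $\kappa_i$ and weaken the theorem.

\begin{theorem}[Finite Sample Guarantee; Theorem 6.2 of Ni et al.]\label{thm:main}
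Let Assumptions \ref{ass:complete} and \ref{ass:bounded} hold, and fix $t\in\R^m$. Suppose that
\[
K\ge36\kappa_1(4+\kappa_2+\kappa_3)^2C_1dH^2\log\frac{8dmH}\delta,\qquad
\lambda\le C_1d\min_{h\in[H]}\sigma_{\min}(\Sigma_h)\log\frac{8dmH}\delta.
\]
Then with probability at least $1-\delta$,
\[
|\langle t,\hat{\nabla_\theta v_\theta}-\nabla_\theta v_\theta\rangle|\le
\sqrt{\frac{2t^\top\Lambda_\theta t}K\log\frac8\delta}+\frac{C_\theta\|t\|\log\frac{72mdH}\delta}K,
\]
where $C_\theta=240C_1d\sqrt mH^3\kappa_1(5+\kappa_2+\kappa_3)\big(\max_j\|\Sigma_{\theta,1}^{-1/2}\nabla_\theta^j\nu_1^\theta\|+HG\|\Sigma_{\theta,1}^{-1/2}\nu_1^\theta\|\big)$.
\end{theorem}

\subsection{A Sharper Bound and Distribution Shift}
Our argument gives the following stronger statement directly. Put $\kappa_0=\max_h\sigma_{\max}(D_h)$, $\bar\kappa=1+\kappa_2+\kappa_3$, and
\[
\bar\lambda=\frac\lambda{\min_h\sigma_{\min}(\Sigma_h)},\qquad
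\rho=\min\big\{\sqrt{C_1d},\,2\kappa_1\bar\kappa\big\},\qquad
L=\log\frac{16dH^2}\delta,\qquad N=\max\{C_1dL,\,\rho\bar\lambda\}.
\]
\begin{theorem}[Sharper Finite Sample Guarantee]\label{thm:sharp}
Let Assumptions \ref{ass:complete} and \ref{ass:bounded} hold, and fix $t\in\R^m$. If $K\ge144HN$, then with probability at least $1-\delta$,
\[
|\langle t,\hat{\nabla_\theta v_\theta}-\nabla_\theta v_\theta\rangle|\le
\sqrt{\frac{2t^\top\Lambda_\theta t}K\log\frac8\delta}+\sqrt{\kappa_0}\,GH^3\|t\|_1\frac{105\sqrt{NL}+6\bar\lambda}K.
\]
\end{theorem}
The parameters $\kappa_1,\kappa_2,\kappa_3$ now enter only through the ridge bias. When $\bar\lambda\le\sqrt{C_1d}\,L$ they disappear, because $N=C_1dL$. The matrices $\Sigma_{\theta,h}$ may also be singular, in which case $\kappa_1$ may be infinite. Both theorems are proved in Appendix \ref{app:main}.

\section{Conclusion}
The finite-sample guarantee for FPG follows from a second-order bound for policy evaluation, applied to $H+1$ fixed policies. The argument relies on a finite horizon and a separate regression at each step. We do not treat the discounted extension or the Cram\'er--Rao lower bound of \cite{ni}, which are separate results.

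\begin{thebibliography}{99}
\bibitem{amortila} P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang. A unifying view of coverage in linear off-policy evaluation. In \emph{ICLR}, 2026. arXiv:2601.19030.
\bibitem{bhatt} S. Bhatt, A. Koppel, and V. Krishnamurthy. Policy gradient using weak derivatives for reinforcement learning. In \emph{IEEE Conference on Decision and Control}, 2019.
\bibitem{duan} Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. In \emph{ICML}, pages 2701--2709, 2020.
\bibitem{heidergott} B. Heidergott and H. Leahu. Weak differentiability of product measures. \emph{Mathematics of Operations Research}, 35(1), 2010.
\bibitem{li} X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
\bibitem{ni} C. Ni, R. Zhang, X. Ji, X. Zhang, and M. Wang. Optimal estimation of off-policy policy gradient via double fitted iteration. arXiv:2202.00076, 2022. Conference version in \emph{ICML}, PMLR 162:16724--16783. We use the arXiv numbering.
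\bibitem{pflug} G. Ch. Pflug. \emph{Optimization of Stochastic Models}. Kluwer, 1996.
\bibitem{tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16:262--270, 2011.
\bibitem{wqw} J. Wang, Z. Qi, and R. K. W. Wong. A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. In \emph{ICML}, 2024. arXiv:2406.10438.
\bibitem{xie} T. Xie, Y. Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. In \emph{NeurIPS}, 2019.
\bibitem{yin} M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. In \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix

\section{Technical Lemmas}
We work under the hypotheses of Theorem \ref{thm:sharp}, and we may assume $t\ne0$. Put
\[
\Gamma=G\|t\|_1,\qquad\chi=\sqrt{2\kappa_0},\qquad\alpha=\sqrt{HN/K}\le\tfrac1{12}.
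\]
The following is the only result that we quote.

\paragraph{Matrix Freedman inequality \cite[Corollary 1.3]{tropp}}
Let $(X_i)$ be a finite martingale difference sequence of $d_1\times d_2$ matrices. Suppose that, almost surely, $\|X_i\|\le U$ for all $i$, and both $\sum_i\E_{i-1}[X_iX_i^\top]$ and $\sum_i\E_{i-1}[X_i^\top X_i]$ have norm at most $\sigma^2$. Then $\mathbb P(\|\sum_iX_i\|\ge z)\le(d_1+d_2)\exp\big(-\frac{z^2/2}{\sigma^2+Uz/3}\big)$ for $z>0$. Consequently, for $\tau>0$,
\begin{equation}\label{eq:freedman}
\Big\|\sum_iX_i\Big\|\le\sigma\sqrt{2\tau}+\tfrac23U\tau\qquad\text{with probability at least }1-(d_1+d_2)e^{-\tau}.
\end{equation}
For vectors, both variance conditions follow from $\sum_i\E_{i-1}\|X_i\|^2\le\sigma^2$.

\medskip
Let $\pi^0=\pi_\theta$. For $\ell\in[H]$, let $\pi^\ell$ agree with $\pi_\theta$ except at step $\ell$, where
\[
\pi_\ell^\ell=\pi_{\theta,\ell}+\Gamma^{-1}\partial_t\pi_{\theta,\ell}.
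\]

\begin{lemma}[Exact finite differences]\label{lem:fd}
Each $\pi^\ell$ is a policy, with $\pi_\ell^\ell\le2\pi_{\theta,\ell}$ and $\mathcal P_{\pi^\ell,h}\F\subseteq\F$ for all $h<H$. If $\Phi(\pi)$ is any of $v^\pi$, $\hat v^\pi$ and $Z_{h,k}^\pi$, then
\begin{equation}\label{eq:fd}
\partial_t\Phi(\pi_\theta)=\Gamma\sum_{\ell=1}^H\big(\Phi(\pi^\ell)-\Phi(\pi^0)\big).
\end{equation}
\end{lemma}
\begin{proof}
We have $|\partial_t\pi_{\theta,\ell}|\le\Gamma\pi_{\theta,\ell}$ and $\int\partial_t\pi_{\theta,\ell}(a|s)\,\mathrm da=0$. So $\pi_\ell^\ell$ is a density and is at most $2\pi_{\theta,\ell}$. For $f\in\F$, the function $\mathcal P_{\pi^\ell,h}f-\mathcal P_{\theta,h}f$ is either $0$ or $\Gamma^{-1}\partial_t\mathcal P_{\theta,h}f$. This derivative lies in $\F$, since the difference quotients do and a finite-dimensional function space is closed under pointwise limits.

Each $\Phi$ is a sum of terms in which every $\pi_\ell$ occurs at most once, and linearly. For $v^\pi$ this is seen from the density of a trajectory. For $\hat v^\pi$ it follows from \eqref{eq:fqe}, because $\nu_1^\pi$ involves only $\pi_1$ and $\hat M_{\pi,h}$ only $\pi_{h+1}$. For $Z_{h,k}^\pi$ it holds because $\nu_h^\pi$ involves only $\pi_1,\ldots,\pi_h$ and $\varepsilon_{h,k}^\pi$ only $\pi_{h+1},\ldots,\pi_H$. The product rule replaces one factor $\pi_{\theta,\ell}$ at a time by $\partial_t\pi_{\theta,\ell}=\Gamma(\pi_\ell^\ell-\pi_\ell^0)$, which gives \eqref{eq:fd}.
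\end{proof}

For the rest of this section, fix $\pi\in\{\pi^0,\ldots,\pi^H\}$ and drop it from the notation. We whiten the features by setting
\[
x_{h,k}=\Sigma_h^{-1/2}\phi_{h,k},\qquad S_h=\frac1K\sum_kx_{h,k}x_{h,k}^\top,\qquad
b_h=\Sigma_h^{-1/2}\nu_h,\qquad\hat b_h=\Sigma_h^{1/2}\hat\Sigma_h^{-1}\hat\nu_h.
\]
Thus $\|x_{h,k}\|^2\le C_1d$ and $Z_{h,k}=(b_h^\top x_{h,k})\varepsilon_{h,k}$. For $f=\phi^\top w$, let $\|f\|_{(h)}=\|\Sigma_h^{1/2}w\|$. This is the $L^2$ norm of $f$ under the data distribution at step $h$.

\begin{lemma}[Distribution shift]\label{lem:shift}
We have $1\le\kappa_0\le\kappa_1$, and $\|b_n\|\le\chi$ for all $n\in[H]$. If $f\in\F$ has $\|f\|_{(n)}=1$, then for each $h\le n$ the function $f_h(s,a)=\E^\pi[f(s_n,a_n)\,|\,s_h=s,a_h=a]$ satisfies $\|f_h\|_{(h)}\le\rho$.
\end{lemma}
\begin{proof}
The function $\mathbf 1\in\F$ has second moment $1$ under every distribution, so $\sigma_{\max}(D_h)\ge1$. The definition of $\kappa_1$ then gives $1\le\kappa_0\le\kappa_1$, and $\sigma_{\min}(D_h)\ge1/\kappa_1$ for $h\ge2$.

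From any starting point, the trajectory density under $\pi$ is at most twice that under $\pi_\theta$. By Jensen's inequality, both $(\E^\pi[f(s_n,a_n)])^2$ and $\E^{\pi_\theta}[f_h(s_h,a_h)^2]$ are therefore at most $2\E^{\pi_\theta}[f(s_n,a_n)^2]\le2\kappa_0$. Maximizing the first quantity over $f$ gives $\|b_n\|\le\chi$. Since $f_h\in\F$, the bound on the second gives $\|f_h\|_{(h)}\le\sqrt{2\kappa_0\kappa_1}\le2\kappa_1$ for $h\ge2$.

For $h=1<n$, write $f_2=\phi^\top w$. The map $\phi_{\pi,2}$ is either $\phi_{\theta,2}$ or $\phi_{\theta,2}+\Gamma^{-1}\partial_t\phi_{\theta,2}$. By Jensen's inequality and the triangle inequality,
\[
\|f_1\|_{(1)}\le\E\big[(\phi_{\pi,2}(s_2^{(1)})^\top w)^2\big]^{1/2}\le(\kappa_2+\kappa_3)\|f_2\|_{(2)}\le2\kappa_1\bar\kappa.
\]
For $h=n=1$ the norm is $1$. Finally, $|f|\le\sqrt{C_1d}$ pointwise, so $\|f_h\|_{(h)}\le\sqrt{C_1d}$ in every case.
\end{proof}

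The next two lemmas allow any row-vector rewards $r_h:\mathcal S\times\mathcal A\to\R^{1\times q}$ with coordinates in $\F$. The quantities $v,\hat v,Q_h,V_h,\varepsilon_{h,k}$ are then defined coordinatewise. By Lemma \ref{lem:fd}, $Q_h=\phi^\top w_h$ for some $w_h\in\R^{d\times q}$, and we put $w_{H+1}=0$. The vectors $b_h$ and $\hat b_h$ do not depend on the rewards.

\begin{lemma}[Error identity]\label{lem:id}
If every $\hat\Sigma_h$ is invertible, then
\[
v-\hat v=\frac1K\sum_{h,k}(\hat b_h^\top x_{h,k})\,\varepsilon_{h,k}+B,\qquad\text{where}\quad
\|B\|\le\frac{\bar\lambda}K\sum_h\|\hat b_h\|\,\|\Sigma_h^{1/2}w_h\|.
\]
\end{lemma}
\begin{proof}
By the definitions of $\hat\Sigma_h$, $\hat w_{r,h}$ and $\hat M_h$,
\[
\hat\Sigma_h\big(w_h-\hat M_hw_{h+1}-\hat w_{r,h}\big)=\frac1K\sum_k\phi_{h,k}\varepsilon_{h,k}+\frac\lambda Kw_h.
\]
Multiply on the left by $\hat\nu_h^\top\hat\Sigma_h^{-1}=\hat b_h^\top\Sigma_h^{-1/2}$ and sum over $h$. By \eqref{eq:fqe}, the left side telescopes to $\nu_1^\top w_1-\hat v=v-\hat v$. The last term contributes $B=\frac1K\sum_h\hat b_h^\top(\lambda\Sigma_h^{-1})\Sigma_h^{1/2}w_h$, and $\|\lambda\Sigma_h^{-1}\|\le\bar\lambda$.
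\end{proof}

Let $\mathcal G_h$ be the $\sigma$-algebra generated by the first $h$ state-action pairs of all $K$ episodes. Both $S_h$ and $\hat b_h$ are $\mathcal G_h$-measurable.

\begin{lemma}[Weighted residuals]\label{lem:noise}
Fix $c>0$, rewards with $\sum_h\sup_{s,a}\|r_h(s,a)\|\le\bar r$, and $\mathcal G_h$-measurable vectors $u_h\in\R^d$. Let $J=\{h:\|u_h\|\le c,\ \|S_h\|\le2\}$. With probability at least $1-(q+1)e^{-L}$,
\[
\Big\|\frac1K\sum_{h\in J}\sum_k(u_h^\top x_{h,k})\,\varepsilon_{h,k}\Big\|\le3c\bar r\sqrt{HL/K}.
\]
\end{lemma}
\begin{proof}
Note that $\varepsilon_{H,k}=0$. Starting from $\mathcal G_1$, reveal the pairs $(s_{h+1}^{(k)},a_{h+1}^{(k)})$, $h<H$, in lexicographic order of $(h,k)$. Just before step $(h,k)$, all of $\mathcal G_h$ is known. Since the episodes are independent, $s_{h+1}^{(k)}$ has conditional law $p_h(\cdot|s_h^{(k)},a_h^{(k)})$. By the Bellman equation, $-\varepsilon_{h,k}$ equals $V_{h+1}(s_{h+1}^{(k)})$ minus its conditional mean, and $\|V_{h+1}\|\le\bar r$ pointwise. Hence the terms $K^{-1}\mathbf 1\{h\in J\}(u_h^\top x_{h,k})\varepsilon_{h,k}$ are martingale differences of norm at most $2c\bar r\sqrt{C_1d}/K$. Their conditional second moments sum to at most
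\[
\frac{\bar r^2}K\sum_{h\in J}u_h^\top S_hu_h\le\frac{2Hc^2\bar r^2}K.
\]
Now \eqref{eq:freedman} gives the bound $c\bar r\big(2\sqrt{HL/K}+\frac43\sqrt{C_1d}\,L/K\big)$. This suffices because $\sqrt{C_1dL/K}\le\alpha\le\frac1{12}$.
\end{proof}

\section{Proofs of Main Theorems}\label{app:main}
Define the second-order error of policy evaluation by
\[
R(\pi)=v^\pi-\hat v^\pi-\frac1K\sum_{h,k}Z_{h,k}^\pi.
\]
\begin{proposition}\label{prop:ope}
For each $\pi\in\{\pi^0,\ldots,\pi^H\}$, with probability at least $1-6dHe^{-L}$,
\[
|R(\pi)|\le\chi H^2\,\frac{36\sqrt{NL}+2\bar\lambda}K.
\]
\end{proposition}
We prove Proposition \ref{prop:ope} in Appendix \ref{app:missing}, after deriving the theorems from it.

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
Let $Y_k=\sum_h\partial_tZ_{h,k}^\theta$. By \eqref{eq:fpg} and \eqref{eq:fd},
\begin{equation}\label{eq:split}
\langle t,\nabla_\theta v_\theta-\hat{\nabla_\theta v_\theta}\rangle=\frac1K\sum_{k=1}^KY_k+\Gamma\sum_{\ell=1}^H\big(R(\pi^\ell)-R(\pi^0)\big).
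\end{equation}
The bound of Proposition \ref{prop:ope} holds for all $H+1$ policies, except with probability at most $12dH^2e^{-L}=3\delta/4$. The second term in \eqref{eq:split} is then at most $2\chi\Gamma H^3(36\sqrt{NL}+2\bar\lambda)/K$ in absolute value.

By \eqref{eq:fd}, $\partial_tZ_{h,k}^\theta$ is a fixed linear combination of the $Z_{h,k}^{\pi^\ell}$. These are martingale differences in $h$ along episode $k$. So the i.i.d.\ variables $Y_k$ have mean zero and variance $\sum_h\mathrm{Var}[\partial_tZ_{h,1}^\theta]=t^\top\Lambda_\theta t$. Moreover $|\varepsilon_{h,k}^{\pi^\ell}|\le H$, so Lemma \ref{lem:shift} gives $|Z_{h,k}^{\pi^\ell}|\le\chi H\sqrt{C_1d}$, and hence $|Y_k|\le2\chi\Gamma H^3\sqrt{C_1d}$. Apply \eqref{eq:freedman} with $\tau=\log(8/\delta)\le L$. Except with probability at most $\delta/4$,
\[
\Big|\frac1K\sum_kY_k\Big|\le\sqrt{\frac{2t^\top\Lambda_\theta t}K\log\frac8\delta}+\frac{2\chi\Gamma H^3\sqrt{NL}}K.
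\]
Adding the two bounds proves the theorem, since $2\sqrt2\cdot37\le105$ and $2\sqrt2\cdot2\le6$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We only need to compare constants. Let $L_0=\log(8dmH/\delta)$. Then $L\le2L_0$ and $\bar\lambda\le C_1dL_0$, so $N\le2\kappa_1\bar\kappa C_1dL_0$. Since $8\bar\kappa\le(3+\bar\kappa)^2$,
\[
144HN\le36\kappa_1(4+\kappa_2+\kappa_3)^2C_1dHL_0\le K,
\]
and Theorem \ref{thm:sharp} applies. As $\kappa_0\le\kappa_1$ and $\|t\|_1\le\sqrt m\|t\|$, its second term is at most
\[
216\,\kappa_1\bar\kappa C_1d\sqrt m\,GH^3\|t\|L_0/K.
\]
Finally, write $\mathbf 1=\phi^\top w$. Then $w^\top\nu_1^\theta=\|\Sigma_{\theta,1}^{1/2}w\|=1$, so $\|\Sigma_{\theta,1}^{-1/2}\nu_1^\theta\|\ge1$ by Cauchy--Schwarz. Thus $C_\theta\ge240\kappa_1\bar\kappa C_1d\sqrt m\,GH^4$, and the last display is at most $C_\theta\|t\|L_0/(HK)$. This implies the claimed bound.
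\end{proof}

\section{Missing Proofs}\label{app:missing}
\subsection{Proof of Proposition \ref{prop:ope}}
\begin{proof}
For $n\in[H]$, define the $n$th \emph{feature reward} by $r_n=\phi^\top\Sigma_n^{-1/2}$ and $r_h=0$ for $h\ne n$. For this reward, the definitions give
\begin{equation}\label{eq:probe}
v=b_n^\top,\qquad\hat v=\hat b_n^\top S_n,\qquad\varepsilon_{h,k}=0\ \text{ for }h\ge n,\qquad w_h=0\ \text{ for }h>n.
\end{equation}
Also $\|\Sigma_h^{1/2}w_h\|\le\rho$ for $h\le n$, by Lemma \ref{lem:shift} applied to $f=\phi^\top\Sigma_n^{-1/2}u$ for unit vectors $u$.

\smallskip\noindent\emph{Step 1: the good event.}
The matrices $x_{h,k}x_{h,k}^\top-I_d$, $k\in[K]$, are independent and centered. They have norm at most $C_1d$ and second moment $\preceq C_1dI_d$. By \eqref{eq:freedman}, $\|S_h-I_d\|\le\sqrt2\alpha+\frac23\alpha^2\le2\alpha$, except with probability at most $2de^{-L}$. We work on the event that
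\begin{itemize}
\item[(a)] $\|S_h-I_d\|\le2\alpha$ for every $h$;
\item[(b)] the bound of Lemma \ref{lem:noise} holds for each feature reward, with $u_h=\hat b_h$, $c=2\chi$ and $\bar r=\sqrt{C_1d}$;
\item[(c)] the bound of Lemma \ref{lem:noise} holds for the true reward, with $u_h=\hat b_h-b_h$, $c=12\alpha\chi$ and $\bar r=H$.
\end{itemize}
This event fails with probability at most $(2dH+(d+1)H+2)e^{-L}\le6dHe^{-L}$. By (a), every $\hat\Sigma_h$ is invertible and $\|S_h\|\le2$.

\smallskip\noindent\emph{Step 2: the feature rewards.}
We show by induction on $n$ that
\begin{equation}\label{eq:weights}
\|\hat b_n-b_n\|\le12\alpha\chi.
\end{equation}
Suppose this holds for all $h<n$, which is vacuous for $n=1$. Then $\|\hat b_h\|\le2\chi$ for $h<n$, so the set $J$ in (b) contains all $h<n$. Let $\beta=\max\{2\chi,\|\hat b_n\|\}$. Apply Lemma \ref{lem:id} to the $n$th feature reward. By \eqref{eq:probe} and (b),
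\[
\|b_n-S_n\hat b_n\|\le6\chi\sqrt{C_1dHL/K}+H\rho\bar\lambda\beta/K\le(3\alpha+\alpha^2)\beta.
\]
By (a), $\|S_n\hat b_n-\hat b_n\|\le2\alpha\beta$. Hence $\|\hat b_n-b_n\|\le6\alpha\beta$, and in particular $\|\hat b_n\|\le\chi+\beta/2$. This forces $\beta=2\chi$, which proves \eqref{eq:weights}.

\smallskip\noindent\emph{Step 3: the true reward.}
For the true reward, Lemma \ref{lem:id} gives
\[
R(\pi)=\frac1K\sum_{h,k}\big((\hat b_h-b_h)^\top x_{h,k}\big)\varepsilon_{h,k}+B.
\]
By \eqref{eq:weights}, the set $J$ in (c) is all of $[H]$. Since $\|\hat b_h\|\le2\chi$ and $\|\Sigma_h^{1/2}w_h\|=\|Q_h\|_{(h)}\le H$, we conclude that
\[
|R(\pi)|\le36\alpha\chi H\sqrt{HL/K}+\frac{2\chi H^2\bar\lambda}K=\chi H^2\,\frac{36\sqrt{NL}+2\bar\lambda}K.\qedhere
\]
\end{proof}

\end{document}
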